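\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}^{d-1}}
\newcommand{\hu}{\hat u}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{An asymptotic-preserving convex splitting scheme\\ for the mass-conserved Ohta-Kawasaki equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convex splitting schemes are energy stable for every time step $\tau$, but they freeze thin interfaces. This happens in every scheme that minimizes a convex majorant of the energy, once $\tau$ is large compared with the interface width $\e$. We construct a time discretization of the Ohta-Kawasaki equation, on the flat torus in two and three dimensions, that does not have this defect. It is convex in a pair of unknowns, an increment and a displacement. For data with bounded energy and mean in $(-1,1)$, and a stabilization parameter $\beta$ above a threshold independent of $\e$ and $\tau$, the scheme is uniquely solvable, conserves mass and dissipates the original energy. If $\e\to0$, $\beta\to\infty$ and $\beta\tau\to0$, with no relation between $\e$ and $\tau$, a subsequence converges to a varifold solution of the nonlocal Mullins-Sekerka flow. For well-prepared data, the limit satisfies the classical equations as long as its interface is smooth. If $\e$ is kept fixed instead, the limit solves the Ohta-Kawasaki equation. For the Allen-Cahn version of the scheme, started from the optimal profile, we prove the error bound $O(\e+\sqrt\tau)$ with respect to a smooth mean curvature flow. Spatial discretization errors are not analyzed.
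\end{abstract}

\section{Introduction}
\label{sec:intro}

A melt of diblock copolymers separates into domains that are rich in one of its two monomers. Under strong segregation these domains are divided by thin layers, and the morphology evolves through the motion of the layers. A standard model is the free energy of Ohta and Kawasaki \cite{OK}. On the torus $\Omega=\R^d/\mathbb{Z}^d$, $d\in\{2,3\}$, we write it as
\begin{equation}\label{eq:energy}
E(u)=\int_\Omega e_\e(u)\,dx+N(u),\qquad
e_\e(u)=\frac\e2|\nabla u|^2+\frac1\e\Phi(u),\qquad
N(u)=\frac\gamma2(Ku,u).
\end{equation}
Here $\Phi(u)=\frac14(1-u^2)^2$, $0<\e\le1$ and $\gamma\ge0$. The function $Ku$ is the mean-free solution of $-\Delta Ku=u-\int_\Omega u$. The mass-conserved dynamics is
\begin{equation}\label{eq:OK}
u_t=\Delta\mu,\qquad \mu=-\e\Delta u+\frac1\e\Phi'(u)+\gamma Ku,\qquad \int_\Omega u\,dx=m\in(-1,1).
\end{equation}
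This is the equation studied by Zhang, Li and Jiang \cite{ZLJ}, with $\sigma=\e\gamma$ and with time rescaled so that interfaces have speed of order one. Our time step is $\tau=\e\Delta t$ in their notation. The case $\gamma=0$ is the Cahn-Hilliard equation.

As $\e\to0$, the layers concentrate on a hypersurface $\Gamma(t)$ that follows the nonlocal Mullins-Sekerka flow \cite{NO,Le}
\begin{equation}\label{eq:MS}
\Delta\mu=0\ \text{ in }\Omega\setminus\Gamma(t),\qquad
\mu=\frac{c_0}{2}\kappa+\gamma Ku,\quad 2V=[\partial_\nu\mu]\ \text{ on }\Gamma(t).
\end{equation}
Now $u=\pm1$, $c_0=2\sqrt2/3$, and $\nu$ is the outer normal of $\{u=1\}$. Further, $\kappa=\dv_\Gamma\nu$, $V$ is the normal velocity, and $[\cdot]$ is the outer value minus the inner value. For $\gamma=0$ and general data, Chen \cite{Chen} proved global convergence, along subsequences, to a varifold solution of \eqref{eq:MS}.

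A popular time discretization of \eqref{eq:OK} is the convex splitting scheme (CSS) \cite{ES,Eyre}. Each step is a strictly convex problem, and the energy decreases for every $\tau$. In \cite{ZLJ} it is combined with Newton's method and block preconditioners; see also \cite{FP}. The purpose of such a scheme is to take steps dictated by the evolution of the pattern and not by $\e$. Two obstacles stand in the way.

The first is that CSS lags behind the true solution \cite{XLWB}. For the Allen-Cahn equation, Dondl, Onwunta, Striet and Wojtowytsch \cite{DOSW} showed that its effective time step is of order $\e^2$, however large $\tau$ is. No improvement of the algebraic solver can change this.

The second is that the fully implicit scheme loses convexity for large steps. One can minimize globally, as Luckhaus and Sturzenhecker \cite{LS} did for the limit flow, but each step is then a nonconvex problem. The convergence theorems that we know for practical Cahn-Hilliard schemes in the sharp interface limit, such as \cite{FengProhl}, require $\tau$ to be bounded by a power of $\e$. Thresholding schemes for mean curvature flow \cite{LO} have no such restriction, but they approximate only the limit problem.

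We show that convexity, unconditional stability and the correct sharp interface limit can be had together. Our results concern time discretizations on the torus, with initial energy bounded independently of $\e$.
\begin{enumerate}
\item In any scheme that minimizes a convex majorant of $E$, the interface sweeps a volume $O(\e)$ per step (Theorem \ref{thm:barrier}). A better splitting of $E$ therefore cannot remove the first obstacle.
\item We add a displacement field to the unknowns of CSS. If its stabilization parameter $\beta$ exceeds a constant independent of $\e$ and $\tau$, the resulting \emph{transported CSS} is uniquely solvable, conserves mass and dissipates $E$ (Theorem \ref{thm:stab}).
\item Let $\beta\to\infty$ and $\beta\tau\to0$. For fixed $\e$ the scheme converges to \eqref{eq:OK}. If $\e\to0$ \emph{at any rate}, a subsequence converges to a varifold solution of \eqref{eq:MS} (Theorem \ref{thm:conv}). If the data are well prepared and the limit interface is smooth, it satisfies \eqref{eq:MS} itself (Theorem \ref{thm:classical}).
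\item For the Allen-Cahn equation, the same construction approximates a smooth mean curvature flow with error $O(\e+\sqrt\tau)$, when started from the optimal profile with a fixed large $\beta$ (Theorem \ref{thm:rate}). We do not obtain a rate for the conserved flow.
\end{enumerate}

Writing a time derivative as a change of values plus a penalized motion is the idea of moving finite elements \cite{MM} and of metamorphosis \cite{TY}. A purely Lagrangian phase field scheme appears in \cite{LW}. What is new here is a convex, energy stable coupling of the two parts whose errors are uniform in $\e$. The passage to the limit follows Chen \cite{Chen}, and the error estimate uses the relative energy of Fischer, Laux and Simon \cite{FLS}.

Section \ref{sec:scheme} contains the speed limit and the new scheme. Section \ref{sec:conv} treats convergence, Section \ref{sec:rate} gives the error estimate, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

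We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|f\|_{-1}^2=(Kf,f)$. Integrals without a domain are over $\Omega$. The space $\X=H^3(\Omega;\R^d)$ has inner product $\langle\cdot,\cdot\rangle_\X$ and embeds in $C^1$. For a vector field, $(\nabla Y)_{ij}=\partial_jY_i$. We set $t_n=n\tau$ and
\[
\psi(u)=\frac1{\sqrt2}\int_0^u(1-r^2)_+\,dr,\qquad\text{so that}\qquad
\psi(\pm1)=\pm\frac{c_0}2,\quad |\nabla\psi(u)|\le e_\e(u).
\]
The last inequality gives the standard compactness property \cite{Modica87}: if $\e_k\to0$ and the energies of $u_k$ are bounded, a subsequence of $u_k$ converges in $L^2$ to an element of $BV(\Omega;\{\pm1\})$.

\section{Numerical discretization}
\label{sec:scheme}

Throughout, $u^0\in H^1(\Omega)$ and $E(u^0)\le E_0$, where $E_0$ does not depend on $\e$. For the conserved flow we also assume $\int u^0=m$.

\subsection{The speed limit of CSS}

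CSS treats the cubic term of $\Phi'$ implicitly and the linear term explicitly. Equivalently, $u^n$ minimizes the convex functional
\begin{equation}\label{eq:css}
G_n(f)=E(f)+\frac1{2\e}\|f-u^{n-1}\|^2+\frac1{2\tau}\|f-u^{n-1}\|_{-1}^2,
\end{equation}
which is set to $+\infty$ unless $\int f=m$. The next theorem covers every scheme of this kind, including nonlocal and state-dependent splittings and adaptive time steps. Its second part is the conserved counterpart of the slow motion found in \cite{DOSW}.

\begin{theorem}\label{thm:barrier}
Suppose that for each $n$ there is a convex functional $G_n\ge E$ on $H^1(\Omega)$ with $G_n(u^n)\le G_n(u^{n-1})=E(u^{n-1})$. Then
\[
\big|\{u^n>0\}\,\triangle\,\{u^0>0\}\big|\le 9E_0\,n\e .
\]
For the scheme \eqref{eq:css}, also $\|\psi(u^n)-\psi(u^0)\|_{L^1}\le2E_0\sqrt n\,\e$.
\end{theorem}

\begin{proof}
Let $f_r=(1-r)u^{n-1}+ru^n$ for $0\le r\le1$. Convexity and induction give $E(f_r)\le E(u^{n-1})\le E_0$, so $\int\Phi(f_r)\le\e E_0$. The mean of $\Phi$ over $[0,a]$ is $\frac14(1-\frac23a^2+\frac15a^4)\ge\frac19$. The same bound therefore holds on every interval containing $0$. Hence $\int_0^1\Phi(f_r)\,dr\ge\frac19$ on $\{u^n>0\}\triangle\{u^{n-1}>0\}$, and this set has measure at most $9\e E_0$.

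Next, $\psi'\le\sqrt{2\Phi}$ gives $\|\psi(u^n)-\psi(u^{n-1})\|_{L^1}\le\sqrt{2\e E_0}\,\|u^n-u^{n-1}\|$. For \eqref{eq:css} we have $\sum_n\|u^n-u^{n-1}\|^2\le2\e E_0$. The Cauchy-Schwarz inequality finishes the proof.
\end{proof}

Thus, on a bounded time interval, the limit interface of CSS does not move if $\tau/\e^2\to\infty$. That of any scheme in Theorem \ref{thm:barrier} does not move if $\tau/\e\to\infty$. The reason is that the segment between two distant layers passes through states of high energy. A layer that is carried along by a deformation meets no such barrier.

\subsection{Transported CSS}

For $Z\in\X$ with $\|Z\|_{C^1}\le\frac12$, the map $\mathrm{id}+Z$ is a diffeomorphism of $\Omega$. We put
\[
\T_Zf=f\circ(\mathrm{id}+Z)^{-1}.
\]
The derivative of $E(\T_Zu)$ at $Z=0$ in the direction $Y$ is
\begin{equation}\label{eq:firstvar}
\delta E(u)[Y]=\int S_\e(u):\nabla Y+\gamma\int u\dv(Y Ku),\qquad
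S_\e(u)=e_\e(u)I-\e\nabla u\otimes\nabla u .
\end{equation}
For $f\in L^2(\Omega)$, define $Y_f\in\X$ by $\langle Y_f,Y\rangle_\X=\int f\dv Y$ for all $Y\in\X$.

Fix $\beta\ge1$. Given $u=u^{n-1}$, the scheme computes $u^n$ in two steps.

\medskip\noindent\textbf{Step 1.} Find $(v,\mu,X)\in H^1\times H^1\times\X$ such that, with $\hu=u+v$,
\begin{subequations}\label{eq:scheme}
\begin{align}
&(v-X\cdot\nabla u,\varphi)+\tau(\nabla\mu,\nabla\varphi)=0,\label{eq:s1}\\
&(\mu,\varphi)=\e(\nabla\hu,\nabla\varphi)+\e^{-1}(\hu^3-u,\varphi)+\gamma(K\hu,\varphi),\label{eq:s2}\\
&\beta\langle X,Y\rangle_\X+\delta E(u)[Y]+(\mu,Y\cdot\nabla u)=0\label{eq:s3}
\end{align}
\end{subequations}
for all $\varphi\in H^1$ and $Y\in\X$.

\medskip\noindent\textbf{Step 2.} Let $\theta$ be the real root of least modulus of the polynomial
\begin{equation}\label{eq:mass}
q(\theta)=\theta\e+\int\hu\,\det(I+\nabla X+\theta\nabla Y_{\hu})-m,
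\end{equation}
and set
\begin{equation}\label{eq:update}
u^n=\T_{X+\theta Y_{\hu}}\,\hu+\theta\e .
\end{equation}

The equations \eqref{eq:scheme} are the optimality conditions for the strictly convex functional
\begin{equation}\label{eq:J}
J(v,X)=E(u+v)+\frac{\|v\|^2}{2\e}+\delta E(u)[X]+\frac\beta2\|X\|_\X^2+\frac{\|v-X\cdot\nabla u\|_{-1}^2}{2\tau}
\end{equation}
under the linear constraint $\int(v-X\cdot\nabla u)=0$. If $X$ is set to zero and \eqref{eq:s3} is dropped, the scheme is CSS. Equation \eqref{eq:s3} imposes a weak form of the curvature condition in \eqref{eq:MS}, with an error that does not involve $\e$. The number $\theta$ is a second order correction that restores the mass.

We attach the index $n$ to the quantities of the $n$-th step when needed, and write
\[
D=\e\|\nabla v\|^2+\e^{-1}\big(\|v\|^2+\|\hu^2-u^2\|^2\big).
\]

\begin{theorem}\label{thm:stab}
There are constants $\beta_0$ and $C$, depending only on $d$, $m$, $\gamma$ and $E_0$, with the following property. For all $\beta\ge\beta_0$, $\e\in(0,1]$ and $\tau>0$, the scheme \eqref{eq:scheme}--\eqref{eq:update} determines a unique sequence $u^n\in H^1(\Omega)$. It satisfies $\int u^n=m$ and
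\begin{equation}\label{eq:dissip}
E(u^n)+\tau\|\nabla\mu^n\|^2+\frac18D^n+\frac\beta2\|X^n\|_\X^2\le E(u^{n-1}).
\end{equation}
Moreover, $E(\hu^n)\le C$ and $|\theta^n|\le C\|X^n\|_\X(\|X^n\|_\X+\|v^n\|)$.
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:A}.
\end{proof}

\begin{remark}
The proof tests \eqref{eq:s1}--\eqref{eq:s2} only with $v$, $\mu$ and constants. Theorem \ref{thm:stab} therefore remains true if $H^1$ is replaced by a conforming finite element space that contains $u^0$ and the constants and is carried along by the maps in \eqref{eq:update}. A fixed mesh requires a further projection, which we do not study.
\end{remark}

\section{Convergence analysis}
\label{sec:conv}

In this section $\beta\ge\beta_0$.

\subsection{Consistency}

The conservation law and the curvature condition hold up to errors that are uniform in $\e$.

\begin{lemma}\label{lem:cons}
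With $C$ depending only on $d$, $m$, $\gamma$ and $E_0$,
\begin{align}
&\sum_{n\ge1}\|u^n-u^{n-1}-\tau\Delta\mu^n\|_{H^{-2}}\le C\beta^{-1/2},\label{eq:cons1}\\
&\sum_{n\ge1}\tau\sup_{\|Y\|_\X\le1}\Big|\delta E(u^{n-1})[Y]-\int u^{n-1}\dv(\mu^nY)\Big|^2\le2E_0\,\beta\tau.\label{eq:cons2}
\end{align}
\end{lemma}

\begin{proof}
Apply the expansion \eqref{eq:T2} of Appendix \ref{app:A} to \eqref{eq:update}, and use the bound for $\theta$. For $\|\varphi\|_{H^2}\le1$ this gives
\[
(u^n-u^{n-1},\varphi)=(v-X\cdot\nabla u,\varphi)+O\big(\|X\|_\X^2+\|X\|_\X\|v\|\big).
\]
By \eqref{eq:dissip}, $\sum\|X^n\|_\X^2\le2E_0/\beta$ and $\sum\|v^n\|^2\le8E_0$. Together with \eqref{eq:s1} this proves \eqref{eq:cons1}. By \eqref{eq:s3}, the $n$-th term of \eqref{eq:cons2} equals $\tau\beta^2\|X^n\|_\X^2$.
\end{proof}

\subsection{The sharp interface limit}

We use the following periodic and nonlocal form of Chen's weak formulation \cite{Chen}. Here $\Gamma(t)$ denotes the reduced boundary of $\{u(t)=1\}$.

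\begin{definition}\label{def:var}
A \emph{varifold solution} of \eqref{eq:MS} consists of $u\in C([0,\infty);L^2)$, $\mu\in L^2_{\rm loc}([0,\infty);H^1)$, a function $\mathcal E(t)$, and weakly measurable families of nonnegative measures $\lambda_t$ and positive semidefinite matrix measures $\Lambda_t$ on $\Omega$, such that:
\begin{enumerate}
\item[(i)] $u(t)\in BV(\Omega;\{\pm1\})$ and $\int u(t)=m$ for all $t$, and $u_t=\Delta\mu$ in distributions;
\item[(ii)] $\lambda_t\ge c_0\HH|_{\Gamma(t)}$ and $\tr\Lambda_t\le\lambda_t$ for a.e.\ $t$;
\item[(iii)] for a.e.\ $t$ and all $Y\in C^1(\Omega;\R^d)$,
\begin{equation}\label{eq:GT}
\int\nabla Y:(I\,d\lambda_t-d\Lambda_t)=\int u\dv\big((\mu-\gamma Ku)Y\big);
\end{equation}
\item[(iv)] $\mathcal E(t)=\lambda_t(\Omega)+N(u(t))$ for a.e.\ $t$, and $\mathcal E(t)+\int_{t'}^t\|\nabla\mu\|^2\le\mathcal E(t')$ whenever $0\le t'<t$.
\end{enumerate}
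\end{definition}

The left side of \eqref{eq:GT} is the first variation of a varifold. Indeed, let $l_i$ and $p_i$ be the eigenvalues and orthonormal eigenvectors of $d\Lambda_t/d\lambda_t$. Then $I-d\Lambda_t/d\lambda_t=\sum_ia_i(I-p_i\otimes p_i)$ with $a_i=l_i+(1-\sum_jl_j)/(d-1)$, and $a_i\ge0$ by (ii).

Consider parameters $(\e_k,\tau_k,\beta_k)$ and data $u_k^0$ of mean $m$ and energy at most $E_0$. Define $u_k(t)=u^{n-1}$ and $\mu_k(t)=\mu^n$ for $t_{n-1}\le t<t_n$.

\begin{theorem}\label{thm:conv}
Assume that $\beta_k\to\infty$ and $\beta_k\tau_k\to0$.
\begin{enumerate}
\item[(a)] If $\e_k=\e$ and $u_k^0=u^0$ are fixed, then $(u_k,\mu_k)$ converges to the unique weak solution of \eqref{eq:OK} with $u\in L^\infty(0,\infty;H^1)$, $\mu\in L^2_{\rm loc}([0,\infty);H^1)$ and $u(0)=u^0$.
\item[(b)] If $\e_k\to0$, then a subsequence of $(u_k,\mu_k)$ converges to a varifold solution of \eqref{eq:MS}. Along this subsequence, $E(u_k(t))\to\mathcal E(t)$ for every $t\ge0$.
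\end{enumerate}
In both cases, for every $T$, the convergence of $u_k(t)$ is in $L^2$ uniformly on $[0,T]$, and that of $\mu_k$ is weak in $L^2(0,T;H^1)$.
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:B}.
\end{proof}

For example, $\beta=\beta_0+|\log\tau|$ is admissible as $\tau\to0$. The width $\e$ may be exponentially smaller than $\tau$.

\subsection{Identification of the limit}

A \emph{smooth evolution} is a smooth family $\Gamma(t)$, $0\le t\le T$, of nonempty compact embedded hypersurfaces in $\Omega$, each separating the two phases of a function $\chi(t):\Omega\to\{\pm1\}$. Let $s$ be the signed distance to $\Gamma(t)$, positive where $\chi=1$. It is smooth on $\{|s|<3r\}$ for some $r>0$. Put $\eta(z)=\exp(-z^2/(r^2-z^2))$ for $|z|<r$ and $\eta(z)=0$ otherwise. In the manner of \cite{FLS}, we define
\[
\vartheta=\int_0^s\eta(z)\,dz,\qquad \xi=\nabla\vartheta,\qquad B=-s_t\nabla s\ \text{ on }\{|s|\le2r\},
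\]
and extend $B$ smoothly to $\Omega\times[0,T]$. Since $|\nabla s|=1$, these smooth fields satisfy
\begin{equation}\label{eq:calib}
\vartheta_t+B\cdot\nabla\vartheta=0,\quad
\xi_t+(B\cdot\nabla)\xi+(\nabla B)^T\xi=0,\quad
(\xi\cdot\nabla)B=0,\quad
\vartheta^2\le C(1-|\xi|^2).
\end{equation}
For $u\in H^1$ set $p=\sqrt\e\,\nabla u$ and $b=\psi'(u)/\sqrt\e$. Then $\nabla\psi(u)=bp$ and $e_\e(u)\ge\frac12(|p|^2+b^2)$, so
\begin{equation}\label{eq:rho}
\varrho(u):=e_\e(u)-\xi\cdot\nabla\psi(u)\ge\frac12|p-b\xi|^2+\frac12b^2(1-|\xi|^2).
\end{equation}

\begin{lemma}\label{lem:stress}
For $u\in H^1(\Omega)$, with $C$ depending only on the evolution,
\[
\Big|\int S_\e(u):\nabla B-\int\nabla\psi(u)\cdot\big(\xi\dv B-(\nabla B)^T\xi\big)\Big|\le C\int\varrho(u).
\]
\end{lemma}

\begin{proof}
Since $(\nabla B)\xi=0$, the two integrands differ by $\varrho(u)\dv B-(p-b\xi)\cdot\nabla B\,(p-b\xi)$. Now use \eqref{eq:rho}.
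\end{proof}

Let $E_*(t)=c_0\HH(\Gamma(t))+N(u(t))$ be the sharp interface energy of the limit. We call the data \emph{well prepared} if $E(u_k^0)\to E_*(0)$.

\begin{theorem}\label{thm:classical}
Consider a limit obtained in Theorem \ref{thm:conv}(b).
\begin{enumerate}
\item[(a)] For a.e.\ $t$ with $\mathcal E(t)=E_*(t)$, and all $Y\in C^1(\Omega;\R^d)$,
\begin{equation}\label{eq:BV}
c_0\int_{\Gamma(t)}\dv_\Gamma Y\,d\HH=\int u\dv\big((\mu-\gamma Ku)Y\big).
\end{equation}
\item[(b)] Suppose that the data are well prepared and that $u=\chi$ for a smooth evolution on $[0,T]$. Then $\mathcal E(t)=E_*(t)$ and \eqref{eq:MS} holds for a.e.\ $t\in[0,T]$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) This is a version of the result of Luckhaus and Modica \cite{LM}. By (ii) and (iv), $\lambda_t=c_0\HH|_{\Gamma(t)}$ and $\Lambda_t=A\lambda_t$ with $A$ positive semidefinite. For $z\in\R^d$,
\[
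z\cdot\nabla\psi(u_k)\le\frac{\e_k}2(z\cdot\nabla u_k)^2+e_{\e_k}(u_k)-\frac{\e_k}2|\nabla u_k|^2 .
\]
In Appendix \ref{app:B}, $\lambda_t\,dt$ and $\Lambda_t\,dt$ are constructed as the limits of $e_{\e_k}(u_k)$ and $\e_k\nabla u_k\otimes\nabla u_k$. Passing to the limit, first for rational $z$, we get almost everywhere on $\Gamma(t)$
\[
\tfrac12z\cdot Az+z\cdot\nu+1-\tfrac12\tr A\ge0\qquad\text{for all }z\in\R^d .
\]
At $z=-\nu$ the left side is $\frac12(\nu\cdot A\nu-\tr A)\le0$. So it vanishes there and is minimal there. Hence $A\nu=\nu$ and $\tr A=1$, which means $A=\nu\otimes\nu$. Now \eqref{eq:GT} becomes \eqref{eq:BV}.

(b) For a.e.\ $t$ we have $h(t):=\mathcal E(t)-E_*(t)=\lambda_t(\Omega)-c_0\HH(\Gamma(t))\ge0$. Apply Lemma \ref{lem:stress} to $u_k(t)$, integrate against a nonnegative function of time and let $k\to\infty$. The limit of $\nabla\psi(u_k)$ is $c_0\xi\,\HH|_{\Gamma(t)}$, and $\dv B=\dv_\Gamma B$ on $\Gamma(t)$. Thus
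\[
\Big|\int\nabla B:(I\,d\lambda_t-d\Lambda_t)-c_0\frac{d}{dt}\HH(\Gamma(t))\Big|\le Ch(t)\qquad\text{for a.e. }t.
\]
Since $-B\cdot\nabla u=u_t=\Delta\mu$, the right side of \eqref{eq:GT} with $Y=B$ equals $-\|\nabla\mu\|^2-\frac d{dt}N(u)$. Therefore $|E_*'+\|\nabla\mu\|^2|\le Ch$. By (iv) and $\mathcal E(0)=E_*(0)$,
\[
h(t)\le-\int_0^t\big(E_*'+\|\nabla\mu\|^2\big)\le C\int_0^th .
\]
Gronwall's lemma gives $h=0$ almost everywhere. Integration by parts in \eqref{eq:BV} now yields the curvature condition in \eqref{eq:MS}. The other two equations express $u_t=\Delta\mu$.
\end{proof}

Part (a) gives the distributional formulation of \cite{LS}, under the same hypothesis of energy convergence as there. In part (b), convergence of the energy is a conclusion, but smoothness of the limit is a hypothesis.

\section{An error estimate for the nonconserved flow}
\label{sec:rate}

For the Allen-Cahn equation $\e u_t=-\mu$, which is the setting of \cite{DOSW}, no hypothesis on the limit is needed and we obtain a rate. Take $\gamma=0$ and drop the mass constraint. Replace the last term of \eqref{eq:J} by $\frac\e{2\tau}\|v-X\cdot\nabla u\|^2$. The scheme then consists of \eqref{eq:s2}, \eqref{eq:s3} and
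\begin{equation}\label{eq:AC}
\e(v-X\cdot\nabla u)=-\tau\mu,\qquad u^n=\T_X\hu .
\end{equation}

\begin{theorem}\label{thm:rate}
Let $\Gamma(t)$, $0\le t\le T$, be a smooth evolution with $V=-\kappa$, and let $u^0=\tanh(s(\cdot,0)/(\sqrt2\e))$. There are positive constants $\beta_1$, $\e_1$ and $C$, depending only on the evolution, with the following property. For all $\beta\ge\beta_1$, $0<\e\le\e_1$ and $\tau>0$, the scheme \eqref{eq:s2}, \eqref{eq:s3}, \eqref{eq:AC} is uniquely solvable, $E(u^n)$ is nonincreasing, and
\begin{equation}\label{eq:rate}
\big|\{u^n>0\}\,\triangle\,\{\chi(t_n)=1\}\big|\le C\big(\e+\sqrt{\beta\tau}\,\big)\qquad\text{for }t_n\le T .
\end{equation}
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:C}.
\end{proof}

\begin{remark}
With $\beta=\beta_1$, an error of order $\delta\ge\e$ is reached in $O(\delta^{-2})$ steps, uniformly in $\e$. By Theorem \ref{thm:barrier}, a convex majorization of $E$ needs at least a constant times $\e^{-1}$ steps to sweep a fixed volume, and CSS needs a constant times $\e^{-2}$.
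\end{remark}

\section{Conclusion}
\label{sec:concl}

The slow motion of convex splitting comes from requiring convexity in the order parameter alone. Once a displacement is added to the unknowns, the step is still a convex problem and the energy law still holds, but the consistency errors no longer depend on the interface width. On the torus, this gives subsequential convergence to varifold solutions of the nonlocal Mullins-Sekerka flow with no relation between $\tau$ and $\e$. For the Allen-Cahn equation it gives an error bound that is uniform in $\e$, as long as the mean curvature flow is smooth.

We have not proved uniqueness of the limit or a rate for the conserved flow, and we report no computations. Fixed meshes remain to be analyzed, as does the cost of solving \eqref{eq:scheme}. The equations for $(v,\mu)$ are those of CSS with an extra source, so the block preconditioners of \cite{ZLJ,FP} are a natural starting point.

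\appendix

\section{Proof of Theorem \ref{thm:stab}}
\label{app:A}

Since $\e\le1$, a bound on $E(f)$ gives a bound on $\|f\|_{L^4}$. It also gives $|\delta E(f)[Y]|\le C\|Y\|_{C^1}$, with $C$ independent of $\e$.

\begin{lemma}\label{lem:transport}
Let $Z\in\X$ and $\|Z\|_{C^1}\le\frac12$. Then, with $C$ depending only on $d$,
\begin{align}
|(\T_Zf-f,\varphi)|&\le C\|Z\|_{C^1}\|f\|\,\|\varphi\|_{H^1},\label{eq:T1}\\
\big|(\T_Zf-f,\varphi)-(f,\dv(\varphi Z))\big|&\le C\|Z\|_{C^1}^2\|f\|\,\|\varphi\|_{H^2}.\label{eq:T2}
\end{align}
If $f\in H^1$ and $E(f)\le E_1$, then
\begin{equation}\label{eq:T3}
\big|E(\T_Zf)-E(f)-\delta E(f)[Z]\big|\le C(d,\gamma,E_1)\|Z\|_{C^1}^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $(\T_Zf,\varphi)=(f,\varphi_1)$, where $\varphi_r(x)=\varphi(x+rZ)\det(I+r\nabla Z)$. Also $\partial_r\varphi_r=\dv(\varphi Z)$ at $r=0$. Composition with $\mathrm{id}+rZ$ is uniformly bounded on $L^2$ for $0\le r\le1$. Hence $\|\partial_r^j\varphi_r\|\le C\|Z\|_{C^1}^j\|\varphi\|_{H^j}$ for $j=1,2$, and Taylor's formula gives \eqref{eq:T1} and \eqref{eq:T2}.

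For the local energy, a change of variables gives
\[
\int e_\e(\T_Zf)=\int\Big(\frac\e2|(I+\nabla Z)^{-T}\nabla f|^2+\frac1\e\Phi(f)\Big)\det(I+\nabla Z).
\]
The integrand is $e_\e(f)+S_\e(f):\nabla Z+O(|\nabla Z|^2e_\e(f))$. For the nonlocal energy, let $g=\T_Zf-f$. Then $N(\T_Zf)-N(f)=\gamma(g,Kf)+\frac\gamma2\|g\|_{-1}^2$. Apply \eqref{eq:T2} with $\varphi=Kf$ to the first term, and \eqref{eq:T1} to the second.
\end{proof}

\begin{lemma}\label{lem:nondeg}
For every $E_1$ and $m_1<1$ there is $c>0$ such that $\e+\|Y_f\|_\X^2\ge c$ whenever $\e\in(0,1]$, $E(f)\le E_1$ and $|\int f|\le m_1$.
\end{lemma}

\begin{proof}
Otherwise there are $\e_k\to0$ and $f_k$ with $Y_{f_k}\to0$. A subsequence of $f_k$ converges in $L^2$ to a function $f$ with values $\pm1$ and $|\int f|\le m_1$. But $\int f\dv Y=0$ for all $Y\in\X$, so $f$ is constant. This is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
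By induction, let $u\in H^1$, $E(u)\le E_0$ and $\int u=m$. All constants below depend only on $d$, $m$, $\gamma$ and $E_0$.

\emph{1) Solvability.} In \eqref{eq:J}, the term $\|v\|^2/(2\e)$ cancels the concave part of $E(u+v)$. So $J$ is strictly convex. It is also coercive and differentiable on $H^1\times\X$, and it has a unique minimizer under the constraint. The optimality conditions are \eqref{eq:scheme}, where $\mu$ is the sum of $-\tau^{-1}K(v-X\cdot\nabla u)$ and the Lagrange multiplier. Conversely, any solution of \eqref{eq:scheme} gives this minimizer, and \eqref{eq:s2} determines $\mu$.

\emph{2) The linearized energy.} Take $\varphi=v$ in \eqref{eq:s2}. Direct expansion gives
\[
(\mu,v)=E(\hu)-E(u)+\frac\e2\|\nabla v\|^2+\frac\gamma2\|v\|_{-1}^2+\frac1{4\e}\int\big(2+2\hu^2+(\hu+u)^2\big)v^2 .
\]
Taking $\varphi=\mu$ in \eqref{eq:s1} and $Y=X$ in \eqref{eq:s3}, we also get
\[
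(\mu,v)=-\tau\|\nabla\mu\|^2-\beta\|X\|_\X^2-\delta E(u)[X].
\]
Therefore
\begin{equation}\label{eq:lin}
E(\hu)+\delta E(u)[X]+\tau\|\nabla\mu\|^2+\frac14D+\beta\|X\|_\X^2\le E(u).
\end{equation}
In particular, $\beta\|X\|_\X^2\le E_0+C\|X\|_\X$. Since $\beta\ge1$, it follows that
\begin{equation}\label{eq:apriori}
\|X\|_\X\le C\beta^{-1/2},\qquad E(\hu)+D+\|Y_{\hu}\|_\X\le C .
\end{equation}

\emph{3) The mass.} By \eqref{eq:s1}, $\int v+\int u\dv X=0$. Hence
\[
\int\hu=m+O(\beta^{-1/2}),\qquad q(0)=\int v\dv X+O(\|X\|_\X^2).
\]
For $|\theta|\le1$, differentiation of \eqref{eq:mass} gives
\[
q'(\theta)=\e+\|Y_{\hu}\|_\X^2+O(\|X\|_\X+|\theta|).
\]
Apply Lemma \ref{lem:nondeg} with $m_1=(1+|m|)/2$. There are constants $c,\theta_0>0$ such that, for large $\beta$, we have $q'\ge c$ on $[-\theta_0,\theta_0]$ and $|q(0)|<c\theta_0$. So $q$ has exactly one root in this interval. It is the real root of least modulus, and
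\[
|\theta|\le C\|X\|_\X(\|X\|_\X+\|v\|).
\]
Thus $Z=X+\theta Y_{\hu}$ satisfies $\|Z\|_{C^1}\le C\|X\|_\X\le\frac12$ for large $\beta$. Consequently $u^n\in H^1$ is well defined, and $q(\theta)=0$ means that $\int u^n=m$.

\emph{4) The true energy.} We have $|\Phi(\hu)-\Phi(u)|\le\frac12|\hu^2-u^2|\big(\sqrt{\Phi(\hu)}+\sqrt{\Phi(u)}\big)$. The Cauchy-Schwarz inequality and \eqref{eq:apriori} then give
\begin{equation}\label{eq:lip}
\|e_\e(\hu)-e_\e(u)\|_{L^1}+\e\|\nabla\hu\otimes\nabla\hu-\nabla u\otimes\nabla u\|_{L^1}\le C\sqrt D .
\end{equation}
When $u$ is replaced by $\hu$, the nonlocal part of $\delta E(u)[X]$ changes by at most $C\|v\|\,\|X\|_\X$, and $\|v\|^2\le D$. Hence
\[
|\delta E(\hu)[X]-\delta E(u)[X]|\le C\sqrt D\,\|X\|_\X .
\]
Adding the constant $\theta\e$ to $\T_Z\hu$ affects only the potential energy. By the $L^4$ bound, it changes that energy by at most $C|\theta|$. Now \eqref{eq:T3} yields
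\begin{align*}
E(u^n)&\le E(\hu)+\delta E(\hu)[X]+C|\theta|+C\|X\|_\X^2\\
&\le E(\hu)+\delta E(u)[X]+\frac18D+C\|X\|_\X^2 .
\end{align*}
Combining this with \eqref{eq:lin} and taking $\beta_0\ge2C$ proves \eqref{eq:dissip}. In particular $E(u^n)\le E_0$, which closes the induction.
\end{proof}

\section{Proof of Theorem \ref{thm:conv}}
\label{app:B}

We need a periodic version of the discrepancy estimate of Chen \cite{Chen}. We derive it from Modica's theorem \cite{Modica85}: every bounded solution of $\Delta U=\Phi'(U)$ on $\R^d$ satisfies $\frac12|\nabla U|^2\le\Phi(U)$.

\begin{lemma}\label{lem:disc}
For every $\delta>0$ there is $C_\delta$, independent of $\e$, such that for $f\in H^2(\Omega)$ and $g=-\e\Delta f+\e^{-1}\Phi'(f)$,
\[
\int\Big(\frac\e2|\nabla f|^2-\frac1\e\Phi(f)\Big)_+\le\delta\int e_\e(f)+C_\delta\,\e\|g\|^2 .
\]
\end{lemma}

\begin{proof}
Let $\omega(y)=\exp(-|y|)$. For $U\in H^2_{\rm loc}(\R^d)$ periodic, with any period, put
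\[
G=-\Delta U+\Phi'(U),\qquad a(U)=\int_{\R^d}e_1(U)\omega,\qquad P(U)=\int_{|y|<1}\big(\tfrac12|\nabla U|^2-\Phi(U)\big)_+ .
\]
It suffices to show that $P(U)\le\delta a(U)+C_\delta\int_{\R^d}G^2\omega$. Indeed, we can apply this to $U(y)=f(x+\e y)$, integrate over $x\in\Omega$ and rename $\delta$.

Testing the equation for $U$ with $U\omega$ and using $|\nabla\omega|\le\omega$ gives
\begin{equation}\label{eq:weighted}
a(U)\le\int_{\R^d}\omega+\frac12\int_{\R^d}G^2\omega .
\end{equation}
Suppose that $P(U_k)>\delta a_k+k\int_{\R^d}G_k^2\omega$ for all $k$, where $a_k=a(U_k)$. Since $P(U_k)\le3a_k$, we have $a_k>0$ and $\int_{\R^d}G_k^2\omega\le3a_k/k$. By \eqref{eq:weighted}, $a_k$ is bounded, so $G_k\to0$ in $L^2_{\rm loc}$.

As $d\le3$, the sequence $U_k$ is bounded in $H^2_{\rm loc}$. A subsequence converges in $H^1_{\rm loc}$, and locally uniformly, to a solution $U$ of $\Delta U=\Phi'(U)$. By \eqref{eq:weighted} for translates of $U_k$, the energy of $U$ on unit balls is uniformly bounded. Interior regularity shows that $U$ is bounded. Modica's theorem now gives $P(U_k)\to0$. Hence $a_k\to0$ and $U\equiv\pm1$. By symmetry we may assume $U\equiv1$.

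The functions $z_k=(U_k-1)/\sqrt{a_k}$ are bounded in $H^1_{\rm loc}$ and satisfy
\[
-\Delta z_k+U_k(U_k+1)z_k=G_k/\sqrt{a_k}\to0\quad\text{in }L^2_{\rm loc}.
\]
A subsequence converges strongly in $H^1_{\rm loc}$ to a solution of $-\Delta z+2z=0$ with $\int_{\R^d}(\frac12|\nabla z|^2+z^2)\omega\le1$. Testing with $z\omega$ shows that $z=0$. This contradicts $\delta<P(U_k)/a_k\le\frac12\int_{|y|<1}|\nabla z_k|^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
The assumptions imply $\tau_k\to0$. Put $\hu_k(t)=\hu^n$ and $D_k(t)=D^n$ on $[t_{n-1},t_n)$. By \eqref{eq:dissip},
\begin{equation}\label{eq:sums}
\int_0^\infty\|\nabla\mu_k\|^2\,dt\le E_0,\qquad \int_0^\infty D_k\,dt\le8E_0\tau_k .
\end{equation}

\emph{1) Compactness of $u_k$.} From \eqref{eq:cons1} and \eqref{eq:sums},
\[
\|u_k(t)-u_k(t')\|_{H^{-2}}\le C(|t-t'|+\tau_k)^{1/2}+C\beta_k^{-1/2}.
\]
The values $u_k(t)$ are bounded in $L^2$. By the Arzel\`a-Ascoli argument, a subsequence converges in $H^{-2}$, locally uniformly in time, to a continuous limit $u$. If $t^{(k)}\to t$, the energy bound makes $u_k(t^{(k)})$ precompact in $L^2$, in both cases (a) and (b). So $u_k(t^{(k)})\to u(t)$ in $L^2$. Consequently $u\in C([0,\infty);L^2)$, and the convergence in $L^2$ is locally uniform.

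\emph{2) Compactness of $\mu_k$.} We must bound the mean $\bar\mu^n$ of $\mu^n$. In case (a), taking $\varphi=1$ in \eqref{eq:s2} gives $|\bar\mu^n|\le C/\e$. In case (b), take $Y=Y_u$ in \eqref{eq:s3}, where $u=u^{n-1}$. This gives
\[
\bar\mu^n\|Y_u\|_\X^2=\beta_k\langle X^n,Y_u\rangle_\X+\delta E(u)[Y_u]-\int u\dv\big((\mu^n-\bar\mu^n)Y_u\big).
\]
By Lemma \ref{lem:nondeg}, $\|Y_u\|_\X$ is bounded below for large $k$. So $|\bar\mu^n|\le C(1+\|\nabla\mu^n\|+\beta_k\|X^n\|_\X)$. Also $\sum_n\tau_k\beta_k^2\|X^n\|_\X^2\le2E_0\beta_k\tau_k$.

In both cases $\mu_k$ is therefore bounded in $L^2(0,T;H^1)$ for every $T$, and a subsequence converges weakly to some $\mu$. Summation by parts against a smooth test function, together with \eqref{eq:cons1}, gives $u_t=\Delta\mu$.

\emph{3) Fixed $\e$.} By \eqref{eq:sums}, $\hu_k\to u$ in $L^2(0,T;L^2)$. Moreover, $\hu_k$ is bounded in $L^\infty(0,T;H^1)$, and $H^1\subset L^6$. We can thus pass to the limit in \eqref{eq:s2}, and $(u,\mu)$ solves \eqref{eq:OK}. The difference $z$ of two such solutions satisfies
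\[
\frac12\frac d{dt}\|z\|_{-1}^2+\e\|\nabla z\|^2\le\frac1\e\|z\|^2\le\e\|\nabla z\|^2+C_\e\|z\|_{-1}^2 .
\]
So the solution is unique and the whole sequence converges. This proves (a).

\emph{4) The limit measures.} Let $\e_k\to0$. Then (i) follows from 1) and 2). Along a subsequence, $e_{\e_k}(u_k)\,dx\,dt$ and $\e_k\nabla u_k\otimes\nabla u_k\,dx\,dt$ converge weakly as measures. Their time marginals have bounded densities, so the limits have the form $\lambda_t\,dt$ and $\Lambda_t\,dt$. Since $|\nabla\psi(u_k)|\le e_{\e_k}(u_k)$, we get $\lambda_t\ge c_0\HH|_{\Gamma(t)}$ for a.e.\ $t$.

By Helly's theorem, we may assume that the nonincreasing functions $E(u_k(t))$ converge pointwise to some $\mathcal E(t)$. Since $N(u_k(t))\to N(u(t))$, we have $\mathcal E(t)=\lambda_t(\Omega)+N(u(t))$ for a.e.\ $t$. Summing \eqref{eq:dissip} gives, for $t'<t$ and large $k$,
\[
E(u_k(t))+\int_{t'}^{t-\tau_k}\|\nabla\mu_k\|^2\le E(u_k(t')).
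\]
Weak lower semicontinuity proves (iv).

Let $Y$ be smooth and $\zeta\in C_c(0,\infty)$. By \eqref{eq:cons2},
\[
\int_0^\infty\zeta(t)\Big(\int S_{\e_k}(u_k):\nabla Y-\int u_k\dv\big((\mu_k-\gamma Ku_k)Y\big)\Big)dt\to0 .
\]
The functions $u_k$ converge strongly in $L^2(0,T;L^2)$, and $\mu_k-\gamma Ku_k$ converges weakly in $L^2(0,T;H^1)$. So the expression passes to the limit. Using a countable set of fields $Y$ that is dense in $C^1$, we obtain (iii).

\emph{5) The discrepancy.} By \eqref{eq:s2}, $\hu\in H^2$ and
\[
-\e\Delta\hu+\e^{-1}\Phi'(\hu)=g:=\mu-\gamma K\hu-v/\e .
\]
Hence $\e\|g\|^2\le C\e(1+\|\mu\|^2)+3D$. By 2) and \eqref{eq:sums}, the integral of $\e_k\|g_k\|^2$ over $(0,T)$ is $O(\e_k+\tau_k)$. Apply Lemma \ref{lem:disc}, and let first $k\to\infty$ and then $\delta\to0$. This gives
\[
\int_0^T\!\!\int\big(\e_k|\nabla\hu_k|^2-e_{\e_k}(\hu_k)\big)_+\to0 .
\]
By \eqref{eq:lip} and \eqref{eq:sums}, the same holds with $u_k$ in place of $\hu_k$. Thus $\tr\Lambda_t\le\lambda_t$ for a.e.\ $t$, which completes (ii).
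\end{proof}

\section{Proof of Theorem \ref{thm:rate}}
\label{app:C}

In this appendix, constants depend only on the evolution. We may assume $\tau\le T$.

\begin{proof}
\emph{1) The relative energy.} With the fields of \eqref{eq:calib} at time $t$, define
\begin{align*}
H(f,t)&=\int\varrho(f)+\int\big(\psi(\chi)-\psi(f)\big)\vartheta\\
&=E(f)+\int\psi(f)(\dv\xi-\vartheta)+\frac{c_0}2\int|\vartheta| .
\end{align*}
Both integrands in the first line are nonnegative. Since $\psi$ is bounded and $\frac d{dt}\int|\vartheta|=\int|\vartheta|\dv B$, the function $H(f,\cdot)$ and its derivative are Lipschitz, uniformly in $f$ and $\e$.

For the initial datum, $p=b\nabla s$ almost everywhere and $e_\e(u^0)=b^2\le C\e^{-1}\exp(-|s|/\e)$. Hence $\varrho(u^0)=b^2(1-\eta(s))\le Cb^2s^2$. Also $|\psi(\chi)-\psi(u^0)|\le C\exp(-|s|/\e)$. It follows that $E(u^0)\le C$ and $H(u^0,0)\le C\e^2$.

\emph{2) Stability.} Put $W=-\mu/\sqrt\e$, so that $v-X\cdot\nabla u=\tau W/\sqrt\e$. Parts 1), 2) and 4) of the proof of Theorem \ref{thm:stab} apply with $\theta=0$ and with $\|W\|^2$ in place of $\|\nabla\mu\|^2$. For large $\beta$ the scheme is therefore uniquely solvable, and
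\begin{equation}\label{eq:ACdiss}
E(u^n)+\tau\|W\|^2+\frac18D+\frac\beta2\|X\|_\X^2\le E(u^{n-1}).
\end{equation}

\emph{3) One step.} Let $u=u^{n-1}$, let $p$, $b$ and $\varrho$ refer to $u$, and evaluate the smooth fields at $t_n$. Put $\varphi=\dv\xi-\vartheta$. We have $\psi(u^n)=\T_X\psi(\hu)$, and $\psi$ and $\psi'$ are Lipschitz. So \eqref{eq:T2} gives
\begin{align*}
\int\big(\psi(u^n)-\psi(u)\big)\varphi
&=\int\psi'(u)(v-X\cdot\nabla u)\varphi+O(\|v\|^2+\|X\|_\X^2)\\
&=\tau\int bW\varphi+O(\e D+\|X\|_\X^2).
\end{align*}
By \eqref{eq:calib} and integration by parts,
\[
\partial_tH(u,t_n)=-\int(\xi_t+\vartheta B)\cdot\nabla\psi(u)+\int\big(\psi(\chi)-\psi(u)\big)\vartheta\dv B .
\]
The last integral is at most $CH(u,t_n)$. Taking $Y=B$ in \eqref{eq:s3} gives
\[
0=\int S_\e(u):\nabla B-\int W\,B\cdot p+\beta\langle X,B\rangle_\X ,
\]
and $\tau\beta|\langle X,B\rangle_\X|\le\frac\beta4\|X\|_\X^2+C\beta\tau^2$.

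We add $\tau$ times this identity to the increment of $H$ and use \eqref{eq:ACdiss}. For small $\e$ and large $\beta$, the errors $O(\e D+\|X\|_\X^2)$ are absorbed by the dissipation. What remains is
\begin{equation}\label{eq:step}
H(u^n,t_n)-H(u,t_{n-1})\le\tau Q+C\tau H(u,t_n)+C\beta\tau^2,
\end{equation}
where
\[
Q=\int\big(-W^2+W(b\varphi-B\cdot p)\big)+\int S_\e(u):\nabla B-\int(\xi_t+\vartheta B)\cdot\nabla\psi(u).
\]

\emph{4) The bound for $Q$.} Pointwise,
\[
-W^2+W(b\varphi-B\cdot p)\le\frac14(b\varphi-B\cdot p)^2=\frac14(b\varphi+B\cdot p)^2-\varphi\,B\cdot\nabla\psi(u).
\]
Since $V=-\kappa$, we have $s_t=\Delta s$ on $\Gamma(t)$. So $\varphi+B\cdot\xi$ vanishes on $\Gamma(t)$ and is bounded by $C|\vartheta|$. By \eqref{eq:calib} and \eqref{eq:rho},
\[
(b\varphi+B\cdot p)^2=\big(b(\varphi+B\cdot\xi)+B\cdot(p-b\xi)\big)^2\le C\varrho .
\]
Now use Lemma \ref{lem:stress} and the equation for $\xi_t$ in \eqref{eq:calib}. The terms containing $\vartheta B$ cancel, and so do those containing $(\nabla B)^T\xi$. This leaves
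\[
Q\le C\int\varrho+\int\nabla\psi(u)\cdot\big(\xi\dv B+(B\cdot\nabla)\xi-B\dv\xi\big).
\]
Because $(\xi\cdot\nabla)B=0$, the vector field in the last integral has components $\sum_j\partial_j(\xi_iB_j-B_i\xi_j)$. It is divergence free, so the integral vanishes. Hence $Q\le CH(u,t_n)$.

\emph{5) Summation.} We have $H(u,t_n)\le H(u,t_{n-1})+C\tau$. So \eqref{eq:step} becomes
\[
H(u^n,t_n)\le(1+C\tau)H(u^{n-1},t_{n-1})+C\beta\tau^2 ,
\]
and therefore $H(u^n,t_n)\le C(\e^2+\beta\tau)$ for $t_n\le T$.

On the symmetric difference in \eqref{eq:rate}, $|\psi(\chi)-\psi(u^n)|\ge c_0/2$. For every $\delta>0$, the set $\{|\vartheta|<\delta\}$ has measure at most $C\delta$. The symmetric difference thus has measure at most $C\delta+CH(u^n,t_n)/\delta$. The choice $\delta=\e+\sqrt{\beta\tau}$ proves \eqref{eq:rate}.
\end{proof}

\end{document}
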